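# The price of relative errors in proximal point methods in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study deterministic methods which look for a zero of a maximal monotone operator, in an infinite dimensional reflexive Banach space, by solving $N$ proximal subproblems. Each subproblem is regularized by a fixed multiple of the squared distance to a point chosen by the method, and is solved with relative error at most $\sigma$ in the sense of Solodov and Svaiter. With exact solutions, the best worst-case residual is of order $1/N$ in every such space. With any fixed $\sigma\in(0,1)$ it is $N^{-2/q+o(1)}$, where $q$ is the infimum of the power types of the uniformly convex renormings of the space, and it tends to zero only if the space is superreflexive. For a class of spaces which includes $\mathcal L^q$ ($2<q<\infty$) under any equivalent norm, we obtain the exact order $N^{-1}+\sigma^{1-2/q}N^{-2/q}$, uniformly in $N$ and $\sigma\in[0,1/2]$. Thus in $\mathcal L^q$ the rate of the exact method is preserved if and only if $\sigma=O(1/N)$. The upper bound is attained by an explicit two-level method, which we also apply to augmented Lagrangians.

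**Keywords:** proximal point method, relative error, maximal monotone operator, oracle complexity, uniform convexity, augmented Lagrangian.

## 1 Introduction

Let $T$ be a maximal monotone operator on a Hilbert space and take $\lambda>0$. The Proximal Point method [16] looks for a zero of $T$ by repeatedly solving the following subproblem: given $x$, find $y$ and $v$ such that
$$v\in T(y),\qquad v=\lambda(x-y).\tag{1}$$
The analysis in [16] allows summable errors. Solodov and Svaiter [18], [19] showed that a constant relative error can be tolerated, provided that a projection or an extragradient step is added. For instance, one may accept any pair with $v\in T(y)$ and
$$\|v-\lambda(x-y)\|\le\eta\lambda\|x-y\|,\tag{2}$$
for a fixed $\eta<1$. The precision then need not increase along the iterations.

Iusem and Gárciga Otero [5] carried both hybrid methods to Banach spaces by means of Bregman distances. They proved that the iterates are bounded and that their weak cluster points are solutions. For the projection method they had to tighten (2), and they suggested that this is the price of leaving Hilbert spaces. Our purpose is to decide whether relative errors have a price in Banach spaces which no method can avoid, and to compute it.

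We recall first what is known on rates. In Hilbert spaces, Halpern's anchoring [4] produces a residual $\|v\|=O(1/N)$ after $N$ exact steps ([2], [7], [9]), and this is optimal [13]. A dual method with the same rate appears in [25]. With constant relative errors, the hybrid extragradient method has residual $O(N^{-1/2})$ [11], and its regularized version recovers $1/N$ up to a logarithm [1]. Recent inexact anchored schemes can be found in [6] and [24]. So in Hilbert spaces relative errors do not change the exponent. Outside Hilbert spaces, optimal rates for convex minimization in $\ell_q$ are studied in [3], [12] and [14]. Martingale type governs online optimization [20], and related offline bounds are given in [21]. We are not aware of previous work on the joint dependence of the optimal rate on the number and the precision of the proximal steps in nonhilbertian spaces.

We describe next our setting. Let $B$ be a real reflexive Banach space, $J$ its normalized duality mapping and $T:B\to\mathcal P(B^*)$ a maximal monotone operator. For $v\in B^*$ and $g\in B$ define
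$$\Delta(v,g)=\tfrac12\|v\|^2+\tfrac12\|g\|^2-\langle v,g\rangle\ \ge\ \tfrac12(\|v\|-\|g\|)^2.\tag{3}$$
Given $\sigma\in[0,1]$, a *$\sigma$-answer at $x$* is a pair $(y,v)$ such that
$$v\in T(y),\qquad \Delta(\lambda^{-1}v,\,x-y)\le\frac\sigma2\|x-y\|^2.\tag{4}$$
This is the error criterion of [19] and of Algorithm II in [5], with regularizing function $\frac12\|\cdot-x\|^2$. In a Hilbert space it is (2) with $\sigma=\eta^2$. For $\sigma=0$ it says that $v\in T(y)\cap\lambda J(x-y)$. This defines the metric resolvent [22], and such a pair always exists [17]. If $T$ is Lipschitz continuous with constant at most $\sigma\lambda/5$, then any $y\in x-J^{-1}(\lambda^{-1}T(x))$ gives a $\sigma$-answer. Hence fixed values of $\lambda$ and $\sigma$ model a bounded amount of work per subproblem.

An *$N$-step method* is a deterministic rule which chooses points $x^1,\dots,x^N$, receives a $\sigma$-answer at each of them, and returns a point $\hat x$. Each choice may depend in any way on the previous answers. Suppose that $T$ has a zero within distance $R$ of a given point $x^0$. Replacing $T$ by $(\lambda R)^{-1}T(x^0+R\,\cdot)$, we may assume that $\lambda=R=1$ and $x^0=0$. We do so until Section 5; in general all residuals must be multiplied by $\lambda R$. Define
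$$\rho_N(B,\sigma)=\inf\ \sup\ \operatorname{dist}(0,T(\hat x)).\tag{5}$$
The infimum is over all $N$-step methods. The supremum is over all maximal monotone operators with a zero in the unit ball, and all choices of $\sigma$-answers.

We say that $B$ is *$q$-convex* ($2\le q<\infty$) if it has an equivalent norm whose modulus of convexity is bounded below by a positive multiple of $\varepsilon^q$. Let $q(B)\in[2,\infty]$ be the infimum of such $q$. It is finite if and only if $B$ is superreflexive [15]. Throughout, $1/p+1/q=1$. For infinite dimensional $B$ we prove the following facts (Theorem 4).

* The exact rate does not depend on the space: $\rho_N(B,0)$ is of order $1/N$.
* For each fixed $\sigma\in(0,1)$, we have $\rho_N(B,\sigma)=N^{-2/q(B)+o(1)}$. If $B$ is not superreflexive, then $\rho_N(B,\sigma)\ge\sigma/64$ for all $N$.
* If $B$ is $q$-convex with $q>2$, and $B^*$ contains the spaces $\ell_p^m$ almost isometrically, then, uniformly in $N$ and $\sigma\in[0,1/2]$,
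$$\rho_N(B,\sigma)\asymp\frac1N+\frac{\sigma^{1-2/q}}{N^{2/q}}.\tag{6}$$

In $\mathcal L^4[0,1]$, for example, a residual $\varepsilon$ takes of the order of $1/\varepsilon$ exact steps, but of the order of $1/\varepsilon+\sigma/\varepsilon^2$ inexact ones. These results concern the subproblems (4). They do not cover regularization parameters which tend to zero, nor subproblems regularized by a fixed nonquadratic Bregman distance.

Section 2 contains the geometric results needed for the lower bounds. The algorithms are analyzed in Section 3. In Section 4 we prove the lower bounds and the main theorem, together with the analogue of (6) for criterion (2) in $\mathcal L^q$. Section 5 deals with augmented Lagrangians.

## 2 On the existence of appropriate functionals in general Banach spaces

In this section $B$ is infinite dimensional. Our lower bounds need functionals which vanish at the points already used by a method, but are all large at a common point of the unit ball.

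Fix $n\ge1$, $\sigma\in[0,1]$ and $a,\Lambda>0$. An *$(n,\sigma,a,\Lambda)$-rule* operates in $n$ rounds. In round $t$ it is presented with at most $n$ points of $B$, which may depend on its earlier choices. It then chooses $\varphi_t\in B^*$, with $\|\varphi_t\|\le1$, which vanishes at those points. Whatever points are presented, the following must hold.

R1: If $w\in\operatorname{span}\{\varphi_1,\dots,\varphi_{t-1}\}$, $\tau\ge0$ and $v=w-\tau\varphi_t$, then there exists $g\in B$ such that
$$\Delta(v,g)\le\frac\sigma8\|v\|^2,\qquad\langle\varphi_t,g\rangle\ge-\Lambda\Big(\tau+\frac{\|v\|}n\Big).$$

R2: There exists $z\in B$ such that $\|z\|\le1$ and $\langle\varphi_t,z\rangle\ge a$ for all $t$.

We say that $B^*$ *contains the spaces $\ell_p^m$ almost isometrically* if for all $m$ and all $\varepsilon>0$ there exist $u_1,\dots,u_m\in B^*$ such that
$$(1-\varepsilon)\|c\|_p\le\Big\|\sum_ic_iu_i\Big\|\le\|c\|_p\qquad(c\in\mathbb R^m).\tag{7}$$
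This always holds for $p=2$, by Dvoretzky's theorem. By the Maurey–Pisier theorem [10], it also holds when $p$ is the supremum of the Rademacher types of $B^*$, a number which is invariant under renorming.

**Proposition 1.** *Assume that $B^*$ contains the spaces $\ell_p^m$ almost isometrically, with $1<p\le2$, and take $0<a<n^{-1/q}$.*

*i) For each $\sigma\in(0,1]$ there exists an $(n,\sigma,a,16\sigma^{2/q-1})$-rule.*

*ii) If $p=2$, there exists an $(n,0,a,1)$-rule.*

*Proof.* Take (7) with $m=n(n+1)$ and $\varepsilon$ small, and split the indices into $n$ blocks of size $n+1$. In round $t$, let $\varphi_t$ be a combination of the $t$-th block which vanishes at the presented points and whose coefficients have $\ell_p$-norm one. Then the $\varphi_t$ satisfy (7) too. By the Hahn–Banach theorem and reflexivity, for each $\gamma\in\mathbb R^t$ there exists $x_\gamma\in B$ such that
$$\|x_\gamma\|\le\|\gamma\|_q,\qquad\langle\varphi_i,x_\gamma\rangle=(1-\varepsilon)\gamma_i\quad(i\le t).$$
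Taking $\gamma=n^{-1/q}(1,\dots,1)$ we get R2.

For R1 we may assume that $v\ne0$. Let $c$ be the vector of coefficients of $v$, so that $c_t=-\tau$.

In case (i), let $\omega^p=\sigma/16$ and take $\varepsilon\le\sigma/16$. If $\tau\le\omega\|c\|_p$, let $\gamma$ be the unit vector of $\ell_q^t$ which norms $(c_1,\dots,c_{t-1},0)$. Otherwise, let $\gamma$ be the unit vector which norms $c$, so that $|\gamma_t|=(\tau/\|c\|_p)^{p-1}$. In both situations,
$$c\cdot\gamma\ge(1-\omega^p)\|c\|_p,\qquad|\gamma_t|\le\omega^{p-2}\tau/\|c\|_p.$$
For $g=\|v\|x_\gamma$ we obtain $\Delta(v,g)\le(\varepsilon+\omega^p)\|v\|^2\le\sigma\|v\|^2/8$, and $|\langle\varphi_t,g\rangle|\le\omega^{p-2}\tau\le16\sigma^{2/q-1}\tau$.

In case (ii), take $g$ with $v\in J(g)$, and let $\gamma_i=\langle\varphi_i,g\rangle$. By (7), $\|\gamma\|_2\le\|g\|\le\|c\|_2$ and $c\cdot\gamma=\|v\|^2\ge(1-\varepsilon)^2\|c\|_2^2$. Hence $\|\gamma-c\|_2\le2\sqrt\varepsilon\|c\|_2$. This is at most $\|v\|/n$ if $\varepsilon$ is small enough, and R1 follows. □

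In order to reach the exponent $q(B)$ in every space we use random functionals. Let $\chi_1,\dots,\chi_n$ be random elements of the unit ball of $B^*$, taking finitely many values. We call them *$\delta$-diffuse* if
$$\mathbb E\big(|\langle\chi_t,x\rangle|\ \big|\ \chi_1,\dots,\chi_{t-1}\big)\le\delta\|x\|\qquad(x\in B,\ t\le n).$$
It suffices to check this inequality for any filtration to which the sequence is adapted. In particular, subsequences of a $\delta$-diffuse sequence are $\delta$-diffuse.

The *margin* of a finite family in $B^*$ is the distance from $0$ to its convex hull. Let $P_n(a,\delta)$ be the supremum, over all $\delta$-diffuse sequences of length $n$, of the probability that the margin exceeds $a$. Define
$$a_n=\inf\{a>0:\ \lim_{\delta\downarrow0}P_n(a,\delta)=0\}.$$

**Lemma 1.** *The sequence $\{a_n\}$ is nonincreasing, $a_n\ge n^{-1/2}$, and $a_{nm}\le a_na_m$.*

*Proof.* The first claim holds because deleting terms does not decrease the margin.

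For the second one, take (7) with $p=2$ and $n$ blocks of size $k$. Choose the $\chi_t$ independently, with $\chi_t$ uniform among the $u_i$ of the $t$-th block. This sequence is $k^{-1/2}$-diffuse, and its margin is at least $(1-\varepsilon)n^{-1/2}$.

For the third one, take $b>a_m$, $b'>a_n$ and a $\delta$-diffuse sequence of length $nm$, split into $n$ consecutive blocks of length $m$. If the $j$-th block has margin at most $b$, let $b\chi'_j$ be a convex combination of it with norm at most $b$, chosen as a function of the block. Otherwise let $\chi'_j=0$. Then $\chi'$ is $(m\delta/b)$-diffuse. If all blocks have margin at most $b$ and the whole sequence has margin greater than $bb'$, then $\chi'$ has margin greater than $b'$. Therefore
$$P_{nm}(bb',\delta)\le nP_m(b,\delta)+P_n(b',m\delta/b),$$
and the right hand side tends to zero with $\delta$. □

Let $\gamma_m$ be the supremum of $(\mathbb E\|S_m\|^2)^{1/2}$ over all finitely valued martingales in $B^*$ such that $S_0=0$ and $\|S_k-S_{k-1}\|\le1$. This sequence is nondecreasing and $\gamma_m\ge1$. We use the following theorem of Pisier ([15], Lemma 3.1 and Theorem 3.1): if $\gamma_m=O(m^{1/r})$ with $1<r\le2$, then for each $s\in(1,r)$ the space $B^*$ has an equivalent norm with modulus of smoothness of power type $s$. By duality, for $0<\beta\le1/2$,
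$$\gamma_m=O(m^{1-\beta})\quad\text{implies}\quad q(B)\le1/\beta.\tag{8}$$

**Lemma 2.** *$a_n\ge n^{-1/q(B)}$ for all $n$.*

*Proof.* Otherwise, by Lemma 1, $a_l=l^{-\beta}$ for some $l\ge2$ and some $\beta\in(1/q(B),1/2]$. The same lemma then gives $a_k<Ck^{-\beta}$ for all $k$, with $C=l^\beta$.

By a union bound, for each $n$ there exists $\delta_n>0$ with the following property. If $\chi_1,\dots,\chi_n$ is $\delta_n$-diffuse then, with probability at least $1-n^{-2}$, for every $k$ all its subsequences of length $k$ have margin at most $Ck^{-\beta}$. On this event, for each unit vector $x$, the $k$-th largest of the numbers $\langle\chi_t,x\rangle$ is at most $Ck^{-\beta}$. Summing over $k$ we get $\|\sum\chi_t\|\le2Cn^{1-\beta}$. Since always $\|\sum\chi_t\|\le n$,
$$\Big(\mathbb E\Big\|\sum_{t=1}^n\chi_t\Big\|^2\Big)^{1/2}\le3Cn^{1-\beta}.\tag{9}$$

Next we need a tail bound for the martingales which define $\gamma_m$. By Doob's inequality, $\mathbb P(\max_{k\le m}\|S_k\|\ge2\gamma_m)\le1/4$. Restart the martingale each time that it has moved a distance at least $2\gamma_m$ since the last restart. Each such move has length at most $3\gamma_m$, so that $\mathbb P(\|S_m\|>3j\gamma_m)\le4^{-j}$ for all $j\ge1$. Hence there exist integers $1\le j_n=O(\log n)$ such that, for all $m$ and all $\Gamma\ge\gamma_m$,
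$$\mathbb E\big(\|S_m\|^2\,\mathbf 1_{\|S_m\|>3j_n\Gamma}\big)\le9\Gamma^2\sum_{i\ge j_n}(i+1)^24^{-i}\le\frac{\Gamma^2}{n^2}.\tag{10}$$

Fix $\beta'\in(1/q(B),\beta)$, and $n\ge2$ so large that $10Cj_nn^{1-\beta}\le n^{1-\beta'}$. Let $\Gamma_m=\max\{\gamma_m,\sqrt m/\delta_n\}$. Given one of our martingales, of length $nm$, define
$$D_t=S_{tm}-S_{(t-1)m},\qquad\chi_t=\frac{D_t}{3j_n\Gamma_m}\,\mathbf 1_{\|D_t\|\le3j_n\Gamma_m}.$$
Scalar martingale differences are orthogonal, so the conditional second moment of $\langle D_t,x\rangle$, given the previous blocks, is at most $m\|x\|^2$. Thus $\chi$ is $\delta_n$-diffuse. From (9) and (10),
$$\gamma_{nm}\le9Cj_nn^{1-\beta}\Gamma_m+\Gamma_m\le n^{1-\beta'}\Gamma_m.$$
Since $\beta'<1/2$, it follows that $\Gamma_{nm}\le n^{1-\beta'}\Gamma_m$ for all $m$, and so $\gamma_m=O(m^{1-\beta'})$. By (8), $q(B)\le1/\beta'$, which is a contradiction. □

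**Proposition 2.** *If $0<a<n^{-1/q(B)}$ and $\sigma\in(0,1]$, then there exists an $(n,\sigma,a,16/\sigma)$-rule.*

*Proof.* By Lemma 2, we can take $a'<a_n$ and $\zeta>0$ with $(a'-\zeta)/(1+\zeta)>a$. There exists $\pi>0$ such that, for every $\delta>0$, some $\delta$-diffuse sequence $\chi_1,\dots,\chi_n$ has margin greater than $a'$ on an event $A$ of probability at least $\pi$. Let $\varepsilon=\sigma/16$ and $d=n+(3/\varepsilon)^n$, and fix such a sequence with $\delta<2^{-n}\pi\zeta/d$. The rule selects values of $\chi_1,\chi_2,\dots$ in such a way that, after round $t$, the conditional probability of $A$ is at least $2^{-t}\pi$.

Consider round $t$. Take an $\varepsilon$-net of the unit sphere of $\operatorname{span}\{\varphi_1,\dots,\varphi_{t-1}\}$ with at most $(3/\varepsilon)^n$ elements, and a norming unit vector for each of them. Let $F$ be the set of these vectors, and $E$ the span of $F$ and the presented points, so that $\dim E\le d$.

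Condition on the values already selected. If $\{e_i\}$ is an Auerbach basis of $E$, then $\|\chi_t|_E\|\le\sum_i|\langle\chi_t,e_i\rangle|$. Hence $\|\chi_t|_E\|>\zeta$ has probability at most $d\delta/\zeta<2^{-n}\pi$. On the other hand, the values of $\chi_t$ which leave $A$ with conditional probability at least $2^{-t}\pi$ have total probability at least $2^{-t}\pi$. So we can select one of them with $\|\chi_t|_E\|\le\zeta$. Let $\chi_t'$ be an extension of $\chi_t|_E$ with norm at most $\zeta$, and define $\varphi_t=(\chi_t-\chi'_t)/(1+\zeta)$, which vanishes on $E$.

After round $n$ the event $A$ holds. Thus $\varphi_1,\dots,\varphi_n$ have margin greater than $a$, and R2 follows by separation.

It remains to check R1 for $v=w-\tau\varphi_t\neq0$. If $\tau>\varepsilon\|v\|$, take $g$ with $v\in J(g)$. Then $\Delta(v,g)=0$ and $|\langle\varphi_t,g\rangle|\le\|v\|\le\tau/\varepsilon$. Otherwise $\|w\|\ge(1-\varepsilon)\|v\|$. Take $e\in F$ with $\langle w,e\rangle\ge(1-\varepsilon)\|w\|$, and $g=\|v\|e$. Then $\langle\varphi_t,g\rangle=0$ and $\Delta(v,g)\le2\varepsilon\|v\|^2$. □

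## 3 Anchored versions of the inexact Proximal Point method

In this section $\sigma\in[0,1)$, $\kappa=(1-\sigma)/12$, and $z$ is a zero of $T$ with $\|z\|\le1$. We call a positive integer $K$ *admissible* if $K=1$ or $\sigma K\le1/4$.

Our first algorithm is Halpern's iteration for the metric resolvent. It makes no use of the geometry of $B$, but our estimates for it last only for about $1/\sigma$ steps.

**Algorithm 1: Anchored Inexact Proximal Point Method**

1. Choose an anchor $X\in B$ and an admissible $K$. Let $y^0=X$.
2. For $t=1,\dots,K$, find a $\sigma$-answer $(y^t,v^t)$ at
$$x^t=\frac1tX+\Big(1-\frac1t\Big)y^{t-1}.$$
3. Let $U=\max_{t\le K}\,t\max\{\|v^t\|,\|x^t-y^t\|\}$, and let $t^*$ be an index which attains the maximum.

The second algorithm moves the anchor. It requires $B$ to be $q$-convex. In this case a multiple $\psi$ of the $p$-th power of an equivalent norm on $B^*$ is differentiable and satisfies
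$$\psi(u)\ge\|u\|^p,\qquad\psi(u+w)\le\psi(u)+\langle w,\psi'(u)\rangle+L\|w\|^p\tag{11}$$
for some $L\ge1$ and all $u,w\in B^*$ (see [23]). Given an integer $M\ge1$, define
$$h=M^{-1/q},\qquad\beta=\frac\kappa{16L},\qquad D=(3/\beta)^{q-1},\qquad c=\beta h^{2-2p}.$$

**Algorithm 2: Two-level Inexact Proximal Point Method**

1. Choose $M$ and an admissible $K$. Let $\bar y^0=0$, $\bar v^0=0$ and $\mu_0=1$.
2. Given $(\bar y^k,\bar v^k,\mu_k)$, run Algorithm 1 with anchor
$$X=\bar y^k-\frac c{\mu_k}\psi'(\bar v^k).\tag{12}$$
If $U\le2Dh^2/\kappa$, stop and return $(y^K,v^K)$.
3. If $\mu_kU\le h$ (a *short step*), let $t=K$ and $\theta=\mu_k/M$. Otherwise (a *long step*), let $t=t^*$ and $\theta=th/(KMU)$. Define
$$\bar y^{k+1}=(1-\theta)\bar y^k+\theta y^t,\qquad\bar v^{k+1}=(1-\theta)\bar v^k+\theta Kv^t,\qquad\mu_{k+1}=\frac{\mu_k}{1-\theta}.\tag{13}$$

Since $hM\ge1$, for both kinds of steps we have
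$$\theta\le\frac{th}{KMU}\le\frac h{MU}<\frac\kappa{2DhM}<\frac12,\tag{14}$$
so that (13) is well defined. Steering the iterates with a function of an averaged residual, as in (12), is related to the dual methods of [8] and [25]. The transport of monotonicity to averages, in (18) below, is familiar from the ergodic analysis in [11].

### 3.1 Convergence analysis of Algorithm 1

Let $P_t=t\langle v^t,X-y^t\rangle$. The next lemma adapts the usual potential for Halpern's iteration (see [2], [25]).

**Lemma 3.** *For all $t\le K$ it holds that $\|X-y^t\|\le U$ and*
$$P_t\ge\frac{t^2}2\|v^t\|^2-\frac{\sigma t}2U^2.\tag{15}$$
*Moreover, $P_K\ge-U^2/2$ and $P_{t^*}\ge\kappa U^2$.*

*Proof.* Let $g^t=x^t-y^t$. By the definition of $x^t$,
$$t(X-y^t)=(t-1)(X-y^{t-1})+tg^t.\tag{16}$$
Hence $t(X-y^t)=\sum_{s\le t}sg^s$, which proves the first claim. By (4),
$$\langle v^t,g^t\rangle\ge\tfrac12\|v^t\|^2+\tfrac{1-\sigma}2\|g^t\|^2.\tag{17}$$
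As $P_1=\langle v^1,g^1\rangle$, this gives (15) for $t=1$. For $t\ge2$, we get from (16) that
$$(t-1)(y^t-y^{t-1})=X-y^t-tg^t,\qquad t(y^t-y^{t-1})=X-y^{t-1}-tg^t.$$
Thus the inequality $t(t-1)\langle v^t-v^{t-1},y^t-y^{t-1}\rangle\ge0$ reads
$$P_t-P_{t-1}\ge t^2\langle v^t,g^t\rangle-t(t-1)\langle v^{t-1},g^t\rangle.$$
The subtracted term is at most $\frac12(t-1)^2\|v^{t-1}\|^2+\frac12t^2\|g^t\|^2$. Using (17),
$$P_t-\frac{t^2}2\|v^t\|^2\ge P_{t-1}-\frac{(t-1)^2}2\|v^{t-1}\|^2-\frac\sigma2U^2,$$
and (15) follows by induction. Since $\sigma K\le1$, we get $P_K\ge-U^2/2$.

If $K=1$, then (17) gives $P_1\ge(1-\sigma)U^2/2$. If $K\ge2$, then $\sigma\le1/8$. By (3) and (4), $\|v^t\|\ge(1-\sqrt\sigma)\|g^t\|$, so that $t^*\|v^{t^*}\|\ge(1-8^{-1/2})U$. Since $(1-8^{-1/2})^2>5/12$, (15) yields $P_{t^*}\ge U^2/12$. □

Given $N$, we will use the admissible integer $K_N=\min\{N,\max\{1,\lfloor1/(4\sigma)\rfloor\}\}$, with $K_N=N$ if $\sigma=0$. It satisfies $1/K_N\le\max\{1/N,8\sigma\}$.

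**Theorem 1.** *In every reflexive Banach space, $\rho_N(B,0)\le2/N$, and for $\sigma\in[0,1)$,*
$$\rho_N(B,\sigma)\le\frac1{\kappa K_N}\le\frac{12}{1-\sigma}\max\Big\{\frac1N,\,8\sigma\Big\}.$$

*Proof.* Run Algorithm 1 with $X=0$ and $K=K_N$, and return $y^K$. Since $\langle v^t,y^t-z\rangle\ge0$, we have $P_t\le t\|v^t\|\le U$. By Lemma 3, $\kappa U^2\le U$, so that $\|v^K\|\le U/K\le1/(\kappa K)$. For $\sigma=0$, combine $P_N\le N\|v^N\|$ with (15). □

### 3.2 Convergence analysis of Algorithm 2

**Proposition 3.** *Algorithm 2 stops after at most $13DM/\kappa$ runs of Algorithm 1. It returns a pair $(y,v)$ such that $v\in T(y)$ and*
$$\|v\|\le\frac{2D}{\kappa KM^{2/q}}.$$

*Proof.* The bound on $v$ follows from the stopping test, because $K\|v^K\|\le U$. We must count the steps.

Let $(\tilde y^j,\tilde v^j)$ be the pair $(y^t,Kv^t)$ used in the $j$-th update, and let $\alpha_j=\mu_j-\mu_{j-1}$. By (13), $\mu_k\bar y^k=\sum_{j=1}^k\alpha_j\tilde y^j$ and $\mu_k\bar v^k=\sum_{j=1}^k\alpha_j\tilde v^j$. Define
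$$Q_k=\sum_{j=1}^k\alpha_j\langle\tilde v^j,\tilde y^j\rangle-\mu_k\langle\bar v^k,\bar y^k\rangle,\qquad E_k=Q_k+c\psi(\bar v^k),$$
so that $E_0=0$. Let $(\tilde y^0,\tilde v^0)=(z,0)$ and $\alpha_0=1$. All these pairs belong to the graph of the monotone operator $KT$, and therefore
$$0\le\frac1{\mu_k}\sum_{0\le i<j\le k}\alpha_i\alpha_j\langle\tilde v^i-\tilde v^j,\tilde y^i-\tilde y^j\rangle=Q_k-\langle\bar v^k,z\rangle.\tag{18}$$
Writing $\|\bar v^k\|=h^2r_k$, we conclude from (11) and (18) that
$$E_k\ge h^2(\beta r_k^p-r_k).\tag{19}$$

Expanding the definition of $Q_k$ gives $Q_{k+1}-Q_k=\mu_k\langle\bar v^{k+1}-\bar v^k,y^t-\bar y^k\rangle$. Together with (11) and (12), this implies
$$E_{k+1}-E_k\le cL\|\bar v^{k+1}-\bar v^k\|^p-G_k,\tag{20}$$
where $G_k=\mu_k\theta\langle Kv^t-\bar v^k,X-y^t\rangle$.

The positive numbers $1/\mu_k$ start at $1$ and decrease, and each short step reduces them by exactly $1/M$. Hence there are at most $M-1$ short steps.

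We prove by induction that $r_k\le D$. This is clear for $k=0$. Assume that it holds up to $k$ and that the algorithm does not stop at iteration $k$. Then $\|\bar v^k\|\le Dh^2\le\kappa U/2$. By (14),
$$\|\bar v^{k+1}-\bar v^k\|\le\theta\Big(\frac{KU}t+U\Big)\le\frac{2h}M.$$
Since $M^{1-p}=h^p$ and $2^p\le4$, the first term on the right of (20) is at most $\kappa h^2/(4M)$. We estimate $G_k$ with Lemma 3. In a short step,
$$G_k\ge\frac{\mu_k^2}M\big(P_K-\|\bar v^k\|U\big)\ge-\frac{\mu_k^2U^2}M\ge-\frac{h^2}M.$$
In a long step,
$$G_k\ge\frac{\mu_kh}{MU}\big(P_{t^*}-\|\bar v^k\|U\big)\ge\frac{\kappa h\mu_kU}{2M}\ge\frac{\kappa h^2}{2M}.$$
Let $l$ be the number of long steps among the first $k+1$. Summing (20) and using (19),
$$\beta r_{k+1}^p-r_{k+1}\le2-\frac{\kappa l}{4M}.\tag{21}$$
If $r>D$, then $\beta r^p-r>2r>2$. So $r_{k+1}\le D$, which completes the induction.

Now (21) also gives $l\le4(D+2)M/\kappa\le12DM/\kappa$. Adding the short steps and the last run, we obtain the result. □

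**Theorem 2.** *Let $B$ be $q$-convex and take $\bar\sigma<1$. There exists $C$, depending only on $q$, $L$ and $\bar\sigma$, such that for all $N\ge1$ and all $\sigma\in[0,\bar\sigma]$,*
$$\rho_N(B,\sigma)\le\frac CN(1+\sigma N)^{1-2/q}.$$

*Proof.* Let $K=K_N$ and $M=\lfloor\kappa N/(13DK)\rfloor$. If $M\ge1$, then Algorithm 2 uses at most $N$ answers, and $M\ge\kappa N/(26DK)$. If $M=0$, then $N/K<13D/\kappa$ and we use Algorithm 1 instead. By Proposition 3 or Theorem 1, in both cases the residual is at most a constant times $K^{-1}(K/N)^{2/q}=N^{-1}(N/K)^{1-2/q}$. Finally, $N/K\le\max\{1,8\sigma N\}$. □

## 4 Lower bounds and optimal rates

As in the resisting oracles of [12], we construct the operator while the method runs. Each answer is obtained from the following form of the Gale–Nikaido–Debreu lemma.

**Lemma 4.** *Let $\Sigma$ be the unit simplex of $\mathbb R^t$. Let $Z:\Sigma\to\mathcal P(\mathbb R^t)$ have nonempty convex values and compact graph. If $\theta\cdot\xi\ge0$ whenever $\xi\in Z(\theta)$, then some $Z(\theta)$ contains a vector with nonnegative components.*

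*Proof.* By Kakutani's theorem, the map $(\theta,\xi)\mapsto(\operatorname{argmin}_{\theta'\in\Sigma}\theta'\cdot\xi)\times Z(\theta)$ has a fixed point in $\Sigma\times\operatorname{conv}Z(\Sigma)$. At this point $\min_j\xi_j=\theta\cdot\xi\ge0$. □

**Proposition 4.** *If there exists an $(N+1,\sigma,a,\Lambda)$-rule, then $\rho_N(B,\sigma)\ge a^2/(4\Lambda)$.*

*Proof.* Fix an $N$-step method. Let $n=N+1$, and treat the output $\hat x$ as a last query $x^n$. Define
$$s=\frac a{2\Lambda},\qquad b_t=\Lambda s^2\Big(1+\frac tn\Big)\quad(0\le t\le n),$$
so that $b_t\le sa$. We construct pairs $(y^t,v^t)$, for $t=1,\dots,n$, such that
$$v^t\in-s\operatorname{conv}\{\varphi_1,\dots,\varphi_t\},\qquad\Delta(v^t,x^t-y^t)\le\frac\sigma8\|v^t\|^2,\tag{22}$$
$$\langle v^t-v^j,y^t-y^j\rangle\ge0\quad(j<t),\qquad\langle v^t,y^t\rangle\ge-b_t.\tag{23}$$
Here $x^t$ is the point chosen by the method after receiving the previous pairs.

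In round $t$, present $x^t,y^1,\dots,y^{t-1}$ to the rule and obtain $\varphi_t$. For $\theta$ in the unit simplex of $\mathbb R^t$, write $\alpha=\theta_t$ and
$$w=\sum_{j<t}\theta_jv^j,\qquad v=w-\alpha s\varphi_t.$$
Let $\Gamma(\theta)$ be the set of those $g\in B$ which satisfy
$$\Delta(v,g)\le\frac\sigma8\|v\|^2,\qquad\langle\varphi_t,g\rangle\ge-\Lambda s\Big(\alpha+\frac1n\Big).\tag{24}$$
Since $\|v\|\le s$, this set is nonempty by R1. It is convex, and by (3) its elements have norm at most $2s$. The graph of $\Gamma$ is compact when $B$ has the weak topology, because the norm is weakly lower semicontinuous.

Let $Z(\theta)$ be the set of vectors $\xi\in\mathbb R^t$ of the form
$$\xi_j=\langle v-v^j,y-y^j\rangle\quad(j<t),\qquad\xi_t=\langle v,y\rangle+b_t,$$
with $y=x^t-g$ and $g\in\Gamma(\theta)$. The vector $\xi$ is affine in $g$ and continuous on the graph of $\Gamma$. Hence $Z$ has nonempty convex values and compact graph.

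Let $\bar y=\sum_{j<t}\theta_jy^j$ and $m=\sum_{j<t}\theta_j\langle v^j,y^j\rangle$. As $\varphi_t$ vanishes at $x^t$ and at $\bar y$,
$$\theta\cdot\xi=\langle v-w,y\rangle-\langle v,\bar y\rangle+m+\alpha b_t=\alpha s\langle\varphi_t,g\rangle+m-\langle w,\bar y\rangle+\alpha b_t.$$
By (23) for the previous rounds, $m\ge-(1-\alpha)b_{t-1}$ and
$$(1-\alpha)m-\langle w,\bar y\rangle=\sum_{i<j<t}\theta_i\theta_j\langle v^i-v^j,y^i-y^j\rangle\ge0.$$
Thus $m-\langle w,\bar y\rangle\ge\alpha m\ge-\alpha(1-\alpha)b_{t-1}$. Using (24),
$$\theta\cdot\xi\ge\alpha\Big[b_t-(1-\alpha)b_{t-1}-\Lambda s^2\Big(\alpha+\frac1n\Big)\Big]=\alpha^2(b_{t-1}-\Lambda s^2)\ge0.$$
Lemma 4 provides $\theta$ and $g$ for which $\xi\ge0$. The corresponding pair $(y^t,v^t)=(y,v)$ satisfies (22) and (23).

After round $n$, take $z$ as in R2. Then $\langle v^t,z\rangle\le-sa$ for all $t$, so that
$$\|v^t\|\ge sa,\qquad\langle v^t,y^t-z\rangle\ge sa-b_t\ge0.$$
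Therefore the pairs $(y^t,v^t)$, together with $(z,0)$, form a monotone set. Let $T$ be a maximal monotone extension of it. By (3) and (22), $\|v^t\|\le2\|x^t-y^t\|$. Hence each $(y^t,v^t)$ is a $\sigma$-answer for $T$ at $x^t$, and we have constructed a legitimate run of the method.

Finally, let $g=\hat x-y^n$, which is not zero. For any $u\in T(\hat x)$, monotonicity and (22) give
$$\|u\|\,\|g\|\ge\langle v^n,g\rangle\ge\tfrac38\|v^n\|^2+\tfrac12\|g\|^2\ge\tfrac12\|v^n\|\,\|g\|.$$
So $\|u\|\ge sa/2=a^2/(4\Lambda)$. □

**Theorem 3.** *Let $B$ be reflexive and infinite dimensional.*

*i) For all $\sigma\in[0,1]$, $\ \rho_N(B,\sigma)\ge\dfrac1{4(N+1)}$.*

*ii) For all $\sigma\in(0,1]$, $\ \rho_N(B,\sigma)\ge\dfrac\sigma{64}(N+1)^{-2/q(B)}$.*

*iii) If $B^*$ contains the spaces $\ell_p^m$ almost isometrically, with $1<p\le2$, then for all $\sigma\in(0,1]$, $\ \rho_N(B,\sigma)\ge\dfrac{\sigma^{1-2/q}}{64}(N+1)^{-2/q}$.*

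*Proof.* Apply Proposition 4 to the rules of Propositions 1(ii), 2 and 1(i), respectively, and let $a$ increase to its upper limit. For (i) we also use Dvoretzky's theorem and the fact that exact answers are $\sigma$-answers. □

We can now state the main result.

**Theorem 4.** *Let $B$ be an infinite dimensional reflexive Banach space, and let $\rho_N$ be defined by (4)–(5).*

*i) $\dfrac1{4(N+1)}\le\rho_N(B,0)\le\dfrac2N$.*

*ii) For each $\sigma\in(0,1)$,*
$$\lim_{N\to\infty}\frac{\log\rho_N(B,\sigma)}{\log N}=-\frac2{q(B)}.$$
*Also, $\rho_N(B,\sigma)\to0$ if and only if $B$ is superreflexive.*

*iii) If $B$ is not superreflexive, then $\rho_N(B,\sigma)\asymp N^{-1}+\sigma$ for $N\ge1$ and $\sigma\in[0,1/2]$, with absolute constants.*

*iv) Assume that $B$ is $q$-convex, with $2<q<\infty$, and that $B^*$ contains the spaces $\ell_p^m$ almost isometrically. Then*
$$\rho_N(B,\sigma)\asymp\frac1N+\frac{\sigma^{1-2/q}}{N^{2/q}}$$
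*for $N\ge1$ and $\sigma\in[0,1/2]$, with constants depending only on $B$. In particular, for $\sigma_N\in[0,1/2]$, we have $\rho_N(B,\sigma_N)=O(1/N)$ if and only if $\sigma_N=O(1/N)$.*

*Proof.* The lower bounds follow from Theorem 3. The upper bounds follow from Theorem 1 in (i) and when $q(B)=\infty$. In the remaining cases they follow from Theorem 2, which for (ii) is applied with each $q>q(B)$. □

The assumptions in (iv) hold for every space isomorphic to an infinite dimensional $\mathcal L^q$ with $2<q<\infty$, since such a space is $q$-convex and the supremum of the types of its dual is $p$. This includes $\ell_q$ and the Sobolev spaces $W^{k,q}(\mathbb R^d)$. By contrast, $\mathcal L^r$ is $2$-convex for $1<r\le2$, so that Theorem 2 gives the rate $1/N$ there for every fixed $\sigma<1$. For a general superreflexive space we have determined the exponent of $N$, but not the sharp dependence on $\sigma$.

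We return now to the linear criterion (2). Its counterpart in a smooth Banach space, with $\lambda=1$, is
$$v\in T(y),\qquad\|v-J(x-y)\|\le\eta\|x-y\|.\tag{25}$$

**Corollary 1.** *Let $B$ be an infinite dimensional $\mathcal L^q$ space with its usual norm, $2<q<\infty$. If (4) is replaced by (25), then the quantity (5) is of order*
$$\frac1N+\frac{\eta^{(q-2)/(q-1)}}{N^{2/q}}$$
*for $N\ge1$ and $\eta\in[0,1/12]$, with constants depending only on $q$.*

*Proof.* Note that $p(1-2/q)=2-p=(q-2)/(q-1)$. Let $g=x-y$ and $v=Jg+e$, with $\|e\|\le\eta\|g\|$. By (3) and Clarkson's inequality in $\mathcal L^p$,
$$\Delta(v,g)\le\Delta(Jg+e,g)+\Delta(Jg-e,g)\le\big[(1+\eta^p)^{2/p}-1\big]\|g\|^2\le3\eta^p\|g\|^2.$$
So (25) implies (4) with $\sigma=6\eta^p\le1/2$, and Theorem 2 gives the upper bound.

Exact answers satisfy (25), so that Theorem 3(i) gives a lower bound of order $1/N$. For $\eta>0$, use the rule in the proof of Proposition 1 with disjointly supported unit vectors $u_i$. Then R2 holds with $a=n^{-1/q}$. Let $\omega=\eta/16$. Given $v=w-\tau\varphi_t$, define
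$$\tau'=\max\{0,\tau-\omega\|v\|\},\qquad v'=w-\tau'\varphi_t,\qquad g=J^{-1}v'.$$
We have $\|v-v'\|\le\omega\|v\|$ and $(1-\omega)\|v\|\le\|v'\|\le\|v\|$, so that $\|v-Jg\|\le\eta\|g\|$. Also,
$$0\ge\langle\varphi_t,g\rangle=-\|v'\|^{2-p}(\tau')^{p-1}\ge-\omega^{p-2}\tau,$$
because $\tau'>0$ only if $\tau>\omega\|v\|$. It follows that $\langle v,g\rangle\ge\|v'\|^2$, and hence $\Delta(v,g)\le\omega\|v\|^2$. Thus R1 holds with $\sigma=1$ and $\Lambda=\omega^{p-2}$.

This $g$ depends continuously on $(w,\tau)$. Therefore the proof of Proposition 4 remains valid with $\Gamma(\theta)$ replaced by $\{g\}$. The resulting answers satisfy (25), and the residual is at least $\frac14\omega^{2-p}(N+1)^{-2/q}$. □

## 5 Inexact augmented Lagrangians for $\mathcal L^r$-constrained convex optimization problems

Consider the problem studied in Section 4 of [5], namely
$$\min F(x)\quad\text{subject to}\quad G(\omega,x)\le0\ \text{ a.e. in }\Omega.$$
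Here $F$ and $G(\omega,\cdot)$ are convex and Fréchet differentiable on $B$, and $G(\cdot,x)$ and $G'_x(\cdot,x)$ are $r$-integrable for some $r\in(1,\infty)$. Let $r'=r/(r-1)$ and $\ell(x,y)=F(x)+\langle G(\cdot,x),y\rangle$ for $y\in\mathcal L^{r'}$. By Proposition 10 of [5], the saddle-point operator
$$T_\ell(x,y)=\big(\ell'_x(x,y),\,-G(\cdot,x)+N_+(y)\big)$$
is maximal monotone, and its zeroes are the KKT-pairs. Here $N_+$ is the normal cone operator of $\mathcal L^{r'}_+$. We give $B\times\mathcal L^{r'}$ the norm $(\|x\|^2+\|y\|^2)^{1/2}$.

Given $(x,y)$ and a trial point $\tilde x$, define
$$\tilde y=\operatorname{argmax}_{w\ge0}\Big\{\ell(\tilde x,w)-\frac\lambda2\|w-y\|^2\Big\}.$$
The maximal value is the augmented Lagrangian at $\tilde x$. The primal subproblem consists of minimizing this value plus $\frac\lambda2\|\tilde x-x\|^2$, and we accept $\tilde x$ as soon as
$$\Delta\big(\lambda^{-1}\ell'_x(\tilde x,\tilde y),\,x-\tilde x\big)\le\frac\sigma2\big(\|x-\tilde x\|^2+\|y-\tilde y\|^2\big).\tag{26}$$

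**Corollary 2.** *Assume that $B$ is $q$-convex for some $q\ge r'$, that $\sigma\in[0,1/2]$, and that there is a KKT-pair within a known distance $R$ of the starting pair. Using at most $N$ subproblems solved according to (26), the method of Theorem 2 finds $\tilde x$ and $\tilde y\ge0$ such that*
$$\|\ell'_x(\tilde x,\tilde y)\|\le\varepsilon,\qquad\|\max\{0,G(\cdot,\tilde x)\}\|_r\le\varepsilon,\qquad|\langle G(\cdot,\tilde x),\tilde y\rangle|\le\varepsilon\|\tilde y\|,$$
*where $\varepsilon=C\lambda RN^{-1}(1+\sigma N)^{1-2/q}$ and $C$ depends only on $B$, $q$ and $r$.*

*Proof.* The optimality condition for $\tilde y$ says that $v_2=\lambda J(y-\tilde y)$ equals $\nu-G(\cdot,\tilde x)$ for some $\nu\in N_+(\tilde y)$. Hence $v=(\ell'_x(\tilde x,\tilde y),v_2)$ belongs to $T_\ell(\tilde x,\tilde y)$. The function $\Delta$ of the product space is the sum of those of the factors, and the second summand vanishes. So (26) is precisely (4).

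The product space is $q$-convex, and the method of Theorem 2 returns one of its answers, with $\|v\|\le\varepsilon$. The three inequalities follow because $\nu\le0$ a.e. and $\langle\nu,\tilde y\rangle=0$. □
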